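# Learning Control Lyapunov Functions With and Without Demonstrations: Worst-Case Complexity When Verification Is Counted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Lyapunov-like functions can be learned from a black-box demonstrator in few iterations, provided that an exact verifier supplies counterexamples. Exact verification is NP-hard. We determine what the demonstrator is worth in the worst case once all computation is counted. We consider reach-while-stay problems for polynomial control-affine plants whose input set is a polytope with $N$ vertices. We assume that the bilinear sum-of-squares program has a solution of fixed degree and at most $\ell$ bits, with normalized margin $\delta$ and derivative bound $M$.

First, any learner that never outputs a wrong controller can be converted into one that uses no demonstrator. The price is polynomial advice and overhead, polynomially larger instances, and constant factors in $N$, $M$ and $\delta$. Second, a single semidefinite program solves every such problem of size $\ell$ without demonstrations, in time $\ell^{O(M\delta^{-2}\log 2N)}$. This is polynomial for fixed $N$, $M$ and $\delta$. The output is a switching controller certified by $N$ polynomials. Third, even with a smooth, error-free demonstrator, time polynomial in $\ell$ and $1/\delta$ is impossible unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The power $2$ of $1/\delta$ is optimal under the non-uniform exponential time hypothesis.

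## 1 Introduction

We study the time needed to synthesize a provably correct controller for a polynomial plant, and how much of that time a demonstrator can save. The usual certificate is a control Lyapunov function (CLF), which some admissible input can decrease at every state [2]. A joint sum-of-squares (SOS) search for a CLF and a feedback law is bilinear. The alternating heuristics used for it may fail even when a solution exists [3, 4].

Ravanbakhsh and Sankaranarayanan [1] proposed a way around the bilinearity. A *learner* proposes a candidate, a *verifier* finds a state at which it fails, and an untrusted *demonstrator* supplies an input for that state. Each demonstration gives a linear constraint on the candidates. If a robustly compatible CLF exists, a cutting-plane argument bounds the number of iterations by a polynomial.

However, this guarantee needs an exact verifier. The implementation in [1] uses a semidefinite program (SDP), whose counterexamples are moment matrices that need not correspond to states. As Section 2.2 explains, the compatibility hypothesis for that version can hold only if a constant input already solves the problem. Two questions therefore remain. Can any learner combine demonstrations with verification in polynomial total time? And are demonstrations needed, as the experiments of [1] suggest?

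In this article, we answer both questions in the worst case, for reach-while-stay specifications. The inputs range over a polytope with $N$ vertices. We assume that the bilinear SOS program has a solution of fixed degree, and that $\ell$ bounds the bit length of the problem and of this solution. After the CLF is scaled to have absolute value at most one, $\delta$ is its margin and $M$ bounds its Lie derivatives up to second order (Definition 2).

1. **Demonstrators can be eliminated (Theorem 4).** A sound and complete learner yields a demonstrator-free algorithm that takes polynomial advice. This algorithm runs the learner $O(\ell)$ times on polynomially larger instances, with $N$, $M$ and $\delta$ changed by constant factors. No complexity assumption is needed.

2. **Synthesis at a fixed margin takes polynomial time (Theorem 3).** One SDP finds a correct controller without demonstrations in time $\ell^{O(M\delta^{-2}\log 2N)}$. For fixed $N$, $M$ and $\delta$, the exponent does not depend on the state dimension. The SDP does not solve the bilinear program. It finds a different certificate for the same specification.

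3. **Demonstrations cannot improve the power of $1/\delta$ (Theorem 5).** Under the non-uniform exponential time hypothesis, no sound and complete learner runs in time $\ell^{O(\delta^{-2+\varepsilon})}$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, none runs in time polynomial in $\ell$ and $1/\delta$. Both bounds hold for cubic plants, box-shaped sets, constant $M$, $N\le\delta^{-2}$ and smooth, error-free demonstrators.

### 1.1 Illustrative Example: An Integrator

Consider $\dot x=u$ with $|u|\le1$.

**Lifted counterexamples.** For steering toward the origin, $V=x^2$ is a CLF and $u=-\operatorname{sign}x$ is a perfect demonstrator. Now take the moments of the equal mixture of $x=1$ and $x=-1$. Whichever input is attached to this mixture, the average of $\dot V=2xu$ is zero. A constraint requiring that average to be negative discards the correct candidate.

**Averaging candidates.** Suppose instead that the goal is to leave $[-1,1]$. Both $V=x$ and $V=-x$ can be decreased everywhere, but their average cannot. Squaring before averaging avoids this cancellation. Give the input $u=\pm1$ the function $(2-V-V'u)^2$. The average over the two choices of $V$ is $4+(1\pm x)^2$, which still shows which way to move.

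Up to sign and a constant, these averages are $W_\pm=-(1\pm x)^2$. They satisfy the *linear* inequalities
$$\pm W_\pm'-W_\pm+\tfrac14(W_++W_-)=\tfrac12(x^2-3)<0\quad\text{on }[-1,1].$$
Section 4 shows that such inequalities certify a controller, and that a sufficiently high power makes this construction work for every bilinear certificate.

## 2 Background

### 2.1 Problem Statement

The plant is
$$\dot x=f(x,u,d)=f_0(x,d)+G(x)u,\qquad u\in U=\operatorname{conv}\{u_1,\dots,u_N\},$$
where $f_0$ and $G$ are polynomial. The disturbance $d$ is a measurable signal with values in a compact set $\Omega$. Taking $\Omega$ to be a point gives the model of [1]. We write $L_qh=\nabla h\cdot f(x,u_q,d)$ for the Lie derivative under the $q$-th vertex.

**Problem 1 (Reach-While-Stay).** Given compact sets $I$, $Z$ and $E$, find a controller under which every trajectory from $I$, for every disturbance, reaches the complement of $Z$ without having touched $E$. The controller observes the state and may have memory.

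For a safe set $S\supseteq I$ and a target $T$, take $Z=S\setminus\operatorname{int}T$ and $E=\partial S$. The trajectory must then enter $T$ while staying in $S$.

### 2.2 Discovering CLFs

A *cell* is a set $\{p_1\ge0,\dots,p_h\ge0\}$ defined by nonconstant polynomials, among which are an upper and a lower bound for each variable. The sets $I$, $Z$, $E$ and $\Omega$ are finite unions of cells.

**Definition 1 (Derivation).** A *derivation of degree $D$* of $g\ge0$ on a cell is a polynomial identity
$$g=\sum_i a_i\,r_i^2\,p_1^{e_{i1}}\cdots p_h^{e_{ih}},$$
where $a_i\ge0$, the $r_i$ are polynomials, and every term has degree at most $D$. On a union of cells, we require one derivation for each cell.

Derivations can be added. They can also be multiplied, in which case their degrees add. Searching for a derivation of a given degree is an SDP.

**Definition 2 (Bilinear Certificate).** Let $0<\delta\le1\le M$. A *bilinear certificate* consists of polynomials $V,\omega_1,\dots,\omega_N$ in $x$, with $\sum_q\omega_q=1$, and degree-$D$ derivations of the following inequalities. Here $b_q=\nabla V\cdot Gu_q$.

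- **(V1)** $V\le-\delta$ on $I$.
- **(V2)** $V\ge\delta$ on $E$.
- **(V3)** $\omega_q\ge0$ and $\sum_q\omega_qL_qV\le-\delta$ on $Z\times\Omega$.
- **(V4)** $|V|\le1$ and $|b_q|\le M$ on $I$, $E$ and $Z\times\Omega$. Also, $|L_qV|\le M$ and $|L_qb_q|\le M$ on $Z\times\Omega$.

Conditions (V1)–(V3) are the reach-while-stay conditions of [1], with the polynomial feedback $K=\sum_q\omega_qu_q$ as the witness. The products $\omega_qL_qV$ make the search nonconvex. Condition (V4) fixes the scale on which the margin is measured.

The relaxed framework of [1] attaches one demonstrated input to each moment matrix. Its completeness statement concerns candidates that decrease under this input at every matrix of the relaxation. The relaxation is convex, so these matrices include the moments of all finite mixtures of states. This has a strong consequence.

**Lemma 1.** *Assume that there is no disturbance. Suppose that every finitely supported probability measure $\pi$ on $Z$ has an input $u\in U$ with $\int\nabla V\cdot f(x,u)\,d\pi<0$. Then a single $u\in U$ satisfies $\nabla V\cdot f(x,u)<0$ on all of $Z$.*

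*Proof.* Let $C$ be the convex hull of $\{(L_1V(x),\dots,L_NV(x)):x\in Z\}$. It is compact, and by hypothesis it misses the nonnegative orthant. Strict separation gives a nonzero $\theta\ge0$ with $\theta\cdot c<0$ on $C$. Normalize $\sum_q\theta_q=1$ and take $u=\sum_q\theta_qu_q$. ∎

Lemma 1 does not affect the soundness of that method or its experimental successes. It shows that its completeness statement does not cover plants that need feedback.

## 3 Formal Learning Framework

We now allow a learner to use the demonstrator in any way it likes. Fix a degree $D\ge3$.

**Definition 3 (Instance).** An *instance* describes a plant and the sets of Problem 1 by rational data, with polynomials of degree at most $D$. It also lists rational numbers $M$ and $\delta$, and a *size* $\ell\ge2$ that bounds the length of this description. It is *certifiable* if it has a rational bilinear certificate of at most $\ell$ bits.

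A proposed certificate can be checked in time polynomial in $\ell$.

**Definition 4 (Demonstrator Compatibility).** A map $\mathcal D:Z\to U$ is *compatible* with an instance if it is the restriction of a $C^\infty$ map and some certificate as in Definition 3 satisfies
$$\nabla V\cdot f(x,\mathcal D(x),d)\le-\delta\quad\text{on }Z\times\Omega.$$

**Definition 5 (Learner).** A *learner* is a deterministic algorithm that receives an instance and may query $\mathcal D$ at rational states of $Z$. It outputs either a program for a controller or FAILURE.

1. It is *sound* if every controller it outputs solves the instance, whatever answers it received.
2. It is *complete* if it outputs a controller whenever the instance is certifiable and $\mathcal D$ is compatible.
3. It *runs in time* $t(\ell,N,M,\delta)$ if it always halts within that many steps. Verification is counted, but the demonstrator's own computation is free.

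Soundness expresses the requirement of [1] that the demonstrator is untrusted. The learner need not output a CLF or use an SDP. The representation of real-valued answers will not matter, because our simulations only ever return one rational vector.

## 4 Learner

This section replaces the bilinear conditions by linear ones, which can be learned without demonstrations.

### 4.1 Linear Certificates

**Definition 6 (Linear Certificate).** Let $\tau>0$. Polynomials $W_1,\dots,W_N$ in $x$, with mean $\overline W$, form a *linear certificate* if, for every $q$:

- **(W1)** $\overline W<0$ on $I$.
- **(W2)** $W_q>0$ on $E$.
- **(W3)** $\tau L_qW_q-W_q+\tfrac12\overline W<0$ on $Z\times\Omega$.

The associated controller selects an index $q$ minimizing $W_q(x)$. It applies $u_q$ until $\overline W(x)\le\frac32W_q(x)$, and then selects again.

**Theorem 1.** *This controller solves Problem 1. The time it takes and the number of switches it makes are bounded uniformly over initial states and disturbances.*

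*Proof.* Let $a(t)=-W_{q(t)}(x(t))$, where $q(t)$ is the current index. By (W1), $a(0)\ge a_0:=\min_I(-\overline W)>0$. By (W2), the state is outside $E$ whenever $a>0$. We may therefore assume that $x(0)\in Z$.

When an index with $W_q<0$ is selected, we have $\overline W\ge W_q>\frac32W_q$. The index is thus held for a positive time. While it is held and $x\in Z$, condition (W3) gives, almost everywhere,
$$\tau\dot a>-W_q+\tfrac12\overline W>a-\tfrac34a=\tfrac14a.$$
At a switch, $a$ grows by a factor of at least $3/2$, since $\min_pW_p\le\overline W$.

On $Z$ we have $a\le a_1:=\max_{q,Z}|W_q|$. Hence the initial stay in $Z$ lasts at most $4\tau\ln(a_1/a_0)$ and contains at most $\log_{3/2}(a_1/a_0)$ switches. At its end $a$ is positive. By continuity, $a$ remains positive up to a time at which $x\notin Z$. ∎

### 4.2 Powers of a CLF

We now turn a bilinear certificate into a linear one, together with its derivations. Define
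$$B_k(z,s)=z^k-s^k-ks^{k-1}(z-s).$$
If $k\ge2$ is a power of two, then $B_k$ is a nonnegative combination of squares. This follows by induction from
$$B_2=(z-s)^2,\qquad B_{2j}=(z^j-s^j)^2+2s^jB_j.\tag{1}$$

**Lemma 2.** *Let $k\ge2$ be a power of two, let the polynomials $z_p$ have degree at most $D$, and let $\sum_p\omega_p=1$. Suppose that $\omega_p\ge0$, $s\ge0$ and $\sum_p\omega_pz_p\ge s$ have derivations of degree $D$. Then $\sum_pz_p^k\ge s^k$ has a derivation of degree $(k+1)D$.*

*Proof.* Expanding $B_k$ gives
$$\sum_pz_p^k-s^k=\sum_p(1-\omega_p)z_p^k+\sum_p\omega_pB_k(z_p,s)+k\,s^{k-2}\,s\Big(\sum_p\omega_pz_p-s\Big).$$
Here $1-\omega_p$ is the sum of the other weights, and both $z_p^k$ and $s^{k-2}$ are squares. Each term therefore has a derivation of the stated degree. ∎

The weights do not appear in the conclusion of the lemma. This is how the unknown feedback leaves the problem.

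Set
$$\tau=\frac{\delta}{8M},\qquad\eta=\frac{\tau\delta}{4}=\frac{\delta^2}{32M},$$
and let $k$ be the least power of two with $k\ge\lceil\log_2 2N\rceil/\eta$. Since $1+\eta\ge2^\eta$, we have
$$(1+\eta)^k\ge2N,\qquad k=O(M\delta^{-2}\log 2N).\tag{2}$$

**Theorem 2.** *Given a bilinear certificate, put*
$$Y_q=2-V-\tau b_q,\qquad W_q=1-(Y_q/2)^k.$$
*Then the following inequalities have derivations of degree $(k+1)D$:*
$$\begin{gathered}\overline W\le-\tfrac12\ \text{ on }I,\qquad W_q\ge\tfrac12\ \text{ on }E,\\ \tau L_qW_q-W_q+\tfrac12\overline W\le-\tfrac12\ \text{ on }Z\times\Omega.\end{gathered}\tag{3}$$

*Proof.* Each inequality to which we apply Lemma 2 is a nonnegative combination of (V1)–(V4) and a nonnegative constant. It therefore has a derivation of degree $D$. We use $\tau M=\delta/8$, $\tau\le1/8$ and $\eta\le\delta/32$.

*On $I$.* We have $Y_q\ge2+7\delta/8\ge2(1+\eta)$. Lemma 2 with a single term gives $Y_q^k\ge2^k(1+\eta)^k$. By (2), $W_q\le-1$ for every $q$.

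*On $E$.* We have $0\le Y_q\le2-7\delta/8$, and so $0\le(1+\eta)Y_q\le2$. Lemma 2 gives $(1+\eta)^kY_q^k\le2^k$. By (2), $W_q\ge1/2$.

*On $Z\times\Omega$.* Define
$$s_q=Y_q-\tau L_qY_q=2-V-\tau b_q+\tau L_qV+\tau^2L_qb_q.$$
By (V4), $0\le s_q\le27/8$. Since $L_pV-L_qV=b_p-b_q$, we have
$$Y_p-s_q=-\tau L_pV-\tau^2L_qb_q.$$
Multiply by $\omega_p$ and sum over $p$. Conditions (V3) and (V4) give
$$\sum_p\omega_pY_p-s_q\ \ge\ \tau\delta-\tau^2M=\tfrac78\tau\delta\ \ge\ \tfrac{27}8\eta\ \ge\ \eta s_q.$$
Now apply Lemma 2 with $z_p=Y_p$ and $s=(1+\eta)s_q$. Since $s_q^k$ is a square, (2) yields a derivation of
$$\sum_pY_p^k\ge2Ns_q^k.\tag{4}$$

By the chain rule, $B_k(s_q,Y_q)=s_q^k-Y_q^k+\tau L_q(Y_q^k)$. Substituting the definition of $W_q$, we obtain the identity
$$-\tfrac12-\Big(\tau L_qW_q-W_q+\tfrac12\overline W\Big)=2^{-k}\Big[B_k(s_q,Y_q)+\frac1{2N}\sum_pY_p^k-s_q^k\Big].$$
By (1) and (4), the right side has a derivation of degree $(k+1)D$. ∎

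## 5 Verifier

The inequalities (3) are linear in $W$ and contain no choice of input. A moment matrix that violates one of them gives a valid cut without any demonstration. In fact, learning and verification can be merged into one SDP.

**Theorem 3.** *There is a sound and complete learner that makes no queries and runs in time*
$$\ell^{\,O(DM\delta^{-2}\log 2N)}.$$

*Proof.* The unknowns are the coefficients of polynomials $W_q$ of degree at most $kD$, and the Gram matrices of degree-$(k+1)D$ derivations of (3). There are $\ell^{O(kD)}$ unknowns. Each derivation is an identity that is affine in them. Call the difference of its two sides the *residual*.

We first bound a solution. Define the weight of a derivation as $\sum_ia_i\|r_i\|_1^2$, where $\|\cdot\|_1$ is the sum of the absolute coefficients. Weight is subadditive and submultiplicative, and it bounds the traces of the Gram matrices.

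A certificate of $\ell$ bits has weights and coefficient norms at most $2^{\ell^{O(1)}}$. The derivations in Theorem 2 are sums of polynomially many (in $N$ and $k$) products of $O(k)$ such factors. Hence every certifiable instance has a solution of (3) whose coefficients and Gram traces are at most a computable bound $\Gamma=2^{k\ell^{O(1)}}$.

Restrict the coefficients to $[-\Gamma,\Gamma]$ and the eigenvalues of the Gram matrices to $[0,\Gamma]$. Over this convex body, minimize the largest absolute coefficient of a residual. For a certifiable instance the minimum is zero. The ellipsoid method finds a rational point of the body whose value is within $\epsilon$ of the minimum. Its running time is polynomial in the size of the program, $\log\Gamma$ and $\log(1/\epsilon)$ [5].

All variables are explicitly bounded on each cell. We can therefore choose $\epsilon$, with $\log(1/\epsilon)=(kD\ell)^{O(1)}$, so that a residual with coefficients at most $\epsilon$ has absolute value below $1/2$ on its cell.

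The learner checks that all residual coefficients are at most $\epsilon$. If they are, (W1)–(W3) hold and it outputs the controller of Theorem 1. Otherwise it outputs FAILURE. The total time is $\ell^{O(kD)}$, and (2) completes the proof. ∎

## 6 Demonstrator

The bound in Theorem 3 is exponential in $\delta^{-2}$, whereas the iteration count of [1] is logarithmic in the inverse robustness. We now show that demonstrations cannot close this gap.

### 6.1 Eliminating the Demonstrator

We use two standard forms of the PCP theorem. In both, a clause is a nonempty disjunction of at most three literals on distinct variables. There are absolute rational constants $\gamma\in(0,1]$ and $\beta\ge1$ with the following properties.

**Fact 1 (search form).** For every NP relation, a polynomial-time map sends each input to a formula $\psi$. If the input has a witness, then $\psi$ is satisfiable. From any assignment violating less than a $\gamma$ fraction of the clauses, a witness can be computed in polynomial time.

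This follows by applying an assignment tester [6, 7] to a circuit that checks an error-correcting encoding of the witness.

**Fact 2 (short form [6, 8]).** A polynomial-time map sends a 3-CNF formula with $m$ clauses to a formula $\varphi$ with $n\le m\,\mathrm{polylog}\,m$ variables, each occurring in at most $\beta$ clauses. If the original formula is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least $\gamma\beta n$ clauses of $\varphi$.

Write a literal as $(j,\sigma)$ if it is true when $y_j=\sigma\in\{\pm1\}$. For a formula $\psi$, define
$$H_\psi(y)=\sum_{C\in\psi}\ \prod_{(j,\sigma)\in C}\frac{1-\sigma y_j}{2}.$$
At a vertex of the cube, $H_\psi$ counts the violated clauses. It is multilinear, so any point of the cube can be rounded to a vertex, one coordinate at a time, without increasing $H_\psi$.

Each product lies in $[0,1]$ on the cube, with derivations of degree three. For the upper bound, use $1-abc=(1-a)+a(1-b)+ab(1-c)$.

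**Theorem 4.** *There is a constant $c$, depending only on $D$, with the following property. Suppose that a sound and complete learner runs in time $t$. Then there is a sound and complete learner that makes no queries and runs in time polynomial in $\ell$ and*
$$t(\ell^c,\ N+1,\ 3M/\gamma,\ \delta/4).$$
*It takes an advice string of length polynomial in $\ell$, which depends only on $(\ell,N,M,\delta)$.*

The proof combines two instances. The combined plant has a bypass input that works everywhere, except near states that encode a certificate for the second instance. To get an informative demonstration, the learner must find such a state, and so solve the second instance. If it never does, it solves the first instance unaided.

*Proof.* **Step 1: combining two instances.** Let $\mathcal P$ and $\mathcal Q$ have parameters $(\ell,N,M,\delta)$. Apply Fact 1 to $\mathcal Q$, with bilinear certificates as witnesses. This gives a formula $\psi$ on $r$ variables. Let $F$ be $H_\psi$ divided by the number of clauses.

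The instance $\mathcal P*\mathcal Q$ has state $(x,y,w)$ and input $(u,v)$. In terms of the data of $\mathcal P$, its dynamics are
$$\dot x=f(x,u,d),\qquad\dot y=0,\qquad\dot w=\frac{8M}{\gamma\delta}F(y)\,v.$$
Its input vertices are the $(u_q,0)$ and the *bypass* $u_\star=(u_1,1)$. Its sets are
$$\begin{aligned}I'&=I\times[-1,1]^r\times\{0\},\\Z'&=Z\times[-1,1]^r\times[0,1],\\E'&=E\times[-1,1]^r\times[0,1].\end{aligned}$$
We give it the parameters $(\ell^c,N+1,3M/\gamma,\delta/4)$.

**Step 2: a certificate.** Suppose that $\mathcal P$ has a certificate $(V,\omega)$. Put
$$V'=\frac V2-\frac{\delta w}4.$$
Keep the weights $\omega_q$ and give the bypass weight zero. Then $V'\le-\delta/2$ on $I'$ and $V'\ge\delta/4$ on $E'$. The weighted Lie derivative is at most $-\delta/2$, and $|V'|\le3/4$.

For the old vertices, the derivatives in (V4) are halved. For the bypass they are
$$b'_\star=\frac{b_1}2-\frac{2M}\gamma F,\qquad L_\star V'=\frac{L_1V}2-\frac{2M}\gamma F,\qquad L_\star b'_\star=\frac{L_1b_1}2.$$
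All are bounded by $3M/\gamma$. The required derivations combine the old ones with the bounds on $w$ and with $0\le F\le1$. They have degree $D$ and polynomial length. Thus $\mathcal P*\mathcal Q$ is certifiable when $c$ is large enough.

**Step 3: a demonstrator.** Wherever $F\ge\gamma/2$, we have $L_\star V'\le-M/2\le-\delta/4$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,\gamma/2]$ and one on $[\gamma,\infty)$. With $K=\sum_q\omega_qu_q$, set
$$\mathcal D(x,y,w)=\chi(F(y))\,u_\star+\big(1-\chi(F(y))\big)\,(K(x),0).$$
The dynamics are affine in the input, so $\mathcal D$ is compatible. It returns $u_\star$ whenever $F(y)\ge\gamma$.

**Step 4: a simulation.** Run the given learner on $\mathcal P*\mathcal Q$. Answer $u_\star$ to every query with $F(y)\ge\gamma$, and stop at the first query with $F(y)<\gamma$. This needs no demonstrator.

If $\mathcal P$ is certifiable, the simulation agrees with the run against $\mathcal D$ until it stops. By completeness, it has one of two outcomes.

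(a) *The learner outputs a controller.* Suppose that we know a satisfying assignment $y^*$ of $\psi$. Starting from $y=y^*$ and $w=0$, we have $F=0$, so $y$ and $w$ stay constant. Fixing these values in the controller and ignoring $v$ gives a controller for $\mathcal P$. It is correct by soundness.

(b) *The learner queries a state with $F(y)<\gamma$.* Rounding $y$ and applying Fact 1 gives a bilinear certificate for $\mathcal Q$. Theorems 1 and 2 turn it into a short program for a controller for $\mathcal Q$.

In both cases, the resulting controller is correct even if the instances were not known to be certifiable.

**Step 5: choosing the advice.** Let $\mathcal A$ be any nonempty set of certifiable instances with the given parameters. At least half of the pairs $(\mathcal P,\mathcal Q)\in\mathcal A^2$ have the same outcome.

If that outcome is (a), some fixed $\mathcal Q$ gives it for at least half of all $\mathcal P\in\mathcal A$. Record this $\mathcal Q$ and a satisfying assignment of its formula. If the outcome is (b), some fixed $\mathcal P$ gives it for at least half of all $\mathcal Q\in\mathcal A$. Record this $\mathcal P$. In either case, one record of polynomial length lets us solve half of $\mathcal A$.

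Start with all certifiable instances having these parameters, and repeat on those still unsolved. There are fewer than $2^{\ell+1}$ instances, so $\ell+1$ records suffice. These records form the advice.

The new learner tries each record, placing its own input in the free position of the pair. It returns the first controller obtained, and outputs FAILURE if there is none. ∎

**Remark 1.** The proof also covers a demonstrator that returns its inputs along a whole trajectory, because $y$ is constant on trajectories. It covers sound randomized learners with constant success probability as well. In that case, Step 5 also fixes the random bits, and the advice grows by their length.

### 6.2 Lower Bounds

Call an instance a *box instance* if it has no disturbance, its dynamics are cubic in the state, the sets $I$, $Z$ and $E$ are boxes, and $N\le\delta^{-2}$. If $\mathcal P$ is a box instance, so is $\mathcal P*\mathcal Q$. Theorem 4 therefore remains true when both learners are restricted to box instances.

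The *non-uniform exponential time hypothesis* states that satisfiability of 3-CNF formulas with $m$ clauses has no circuits of size $2^{o(m)}$. By sparsification, this is equivalent to the usual statement in terms of variables [9].

**Theorem 5.** *Consider sound and complete learners for box instances with $D=3$ and $M=3/\gamma$.*

1. *None runs in time polynomial in $\ell$ and $1/\delta$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*
2. *For each $\varepsilon\in(0,2)$, none runs in time $\ell^{O(\delta^{-2+\varepsilon})}$, unless the non-uniform exponential time hypothesis fails.*

On the same instances, Theorem 3 achieves time $\ell^{O(\delta^{-2}\log(2/\delta))}$ without a demonstrator.

*Proof.* Take $\varphi$ from Fact 2. Put $F=H_\varphi/(\beta n)$ and $\nu=\lceil\sqrt n\,\rceil$. There are at most $\beta n$ clauses, so $0\le F\le1$ on the cube. We build an instance with state $(x,w)$ and sets
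$$Z=[-1,1]^{n+1},\qquad I=[-1,1]^n\times\{0\},\qquad E=[-1,1]^n\times\{-1\}.$$
There is no drift, and $U$ is a simplex with $2n+1$ vertices. Each vertex moves one coordinate:
$$\text{vertex }(j,\sigma):\ \dot x_j=\nu(\sigma-x_j),\qquad\text{vertex }0:\ \dot w=\gamma-F(x),$$
where $\sigma\in\{\pm1\}$. Every input keeps $x$ in the cube. Set $M=1$ and $\delta=\gamma/(8\nu)$, and note that $2n+1\le\delta^{-2}$.

*The unsatisfiable case.* By multilinearity, $F\ge\gamma$ on the cube. Hence $w$ never increases, and $Z$ can be left only through $E$. No controller exists.

*The satisfiable case.* Let $x^*$ satisfy $\varphi$, and define
$$e(x)=\frac1{2n}\sum_j(1-x_j^*x_j)\in[0,1],\qquad V=\frac14\Big(e-2w-\frac32\Big).$$
Then $V\le-1/8$ on $I$, $V\ge1/8$ on $E$, and $|V|\le7/8$ on $Z$.

For the vertex $q=(j,\sigma)$ we have
$$b_q=L_qV=-\frac{\nu}{8n}x_j^*(\sigma-x_j),\qquad L_qb_q=\frac{\nu^2}{8n}x_j^*(\sigma-x_j).$$
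Both are bounded by one, since $\nu^2\le4n$. For vertex $0$, we have $b_0=L_0V=(F-\gamma)/2$ and $L_0b_0=0$. This proves (V1), (V2) and (V4).

Each clause contains a literal that is true at $x^*$. The product for that clause is at most the factor of this literal, because $a-abc=a(1-b)+ab(1-c)$. Each variable occurs at most $\beta$ times, so $F\le e$ has a derivation of degree three.

Let $\theta=1/(4\nu)$. Give vertex $0$ the weight $\theta$, each vertex $(j,x_j^*)$ the weight $(1-\theta)/n$, and all other vertices the weight zero. Then
$$\sum_q\omega_qL_qV=-\frac{\gamma}{8\nu}+\frac{F}{8\nu}-\frac{(1-\theta)\nu}{4n}\,e\ \le\ -\delta.$$
The last step uses $F\le e$, $1-\theta\ge3/4$ and $\nu^2\ge n$. This proves (V3). The instance is therefore certifiable with a size $\ell$ polynomial in $m$.

*The reduction.* Suppose that a learner as in part 1 or part 2 exists. Theorem 4 gives a demonstrator-free learner with advice for box instances with $M=1$. On the instance just built, it outputs a controller exactly when the original formula is satisfiable. Only polynomially many parameter tuples occur for a given $m$, so all the advice can be wired into a circuit.

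In part 1, the circuit has polynomial size. In part 2, we have $\delta^{-2}=O(m\,\mathrm{polylog}\,m)$. The circuit then has size $2^{O(m^{1-\varepsilon/2}\mathrm{polylog}\,m)}=2^{o(m)}$. ∎

The certifiable instances in this proof have an affine $V$ and a constant feedback, and this remains true after the combination in Theorem 4. The difficulty therefore does not come from a complicated certificate.

## 7 Specifications

Two further specifications from [1] reduce to Problem 1.

### 7.1 Stabilization

Assume that there is no disturbance, that $f_0(0)=0$, and that $0\in U$. Following the zooming idea of [10], introduce a scale $\mu$ and the polynomial plant
$$\dot z=f_0(\mu z)/\mu+G(\mu z)v,\qquad\dot\mu=0,\qquad v\in U.$$
Fix $R>1$. The *scaled instance* has $\mu\in[0,1]$ and
$$I=\{\|z\|\le1\},\qquad Z=\{\tfrac12\le\|z\|\le R\},\qquad E=\{\|z\|=R\}.$$

**Corollary 1.** *Suppose that the scaled instance is certifiable. Then the learner of Theorem 3 yields a controller for the original plant such that, for some $t_1>0$,*
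$$\|x(t)\|\le2R\,2^{-t/t_1}\|x(0)\|\quad\text{whenever }\|x(0)\|\le1.$$

*Proof.* At the origin, apply $u=0$. Elsewhere, set $\mu=\|x\|$ and hold it fixed. Run the scaled controller on $z=x/\mu$, applying the input $u=\mu v\in U$.

By Theorem 1, $\|x\|$ reaches $\mu/2$ within a uniform time $t_1$, and stays below $R\mu$ until then. Reset $\mu$ and repeat. Each phase lasts at least a fixed positive time, because $\dot z$ is bounded on $Z$. The estimate follows. ∎

### 7.2 Finite-time Reachability

Suppose that the state must remain in $S$ and lie in $T$ at time $t_f$. Add a clock to the state, start from $I\times\{0\}$, and take
$$Z=S\times[0,t_f],\qquad E=\big(\partial S\times[0,t_f]\big)\cup\big((S\setminus\operatorname{int}T)\times\{t_f\}\big).$$
Theorem 3 applies whenever this instance is certifiable.

## 8 Related Work

**Learning from Demonstrations.** The framework of [1] is the starting point of this article. Our results are consistent with its iteration bound, which does not charge for finding counterexample states. Theorem 4 exploits the fact that finding an informative state can be as hard as synthesis itself.

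**Queries That Do Not Help.** The closest precedent for Theorem 4 is due to Angluin and Kharitonov [11]. Under cryptographic assumptions, they hide informative examples behind signatures to show that membership queries do not help certain learning problems. Here a second synthesis instance replaces the signature, so no assumption is needed. The halving argument of Step 5 follows arguments of Ko [12] and of Fortnow and Santhanam [13].

**Lyapunov–Metzler Inequalities and Random Inputs.** Condition (W3) is a discounted Lyapunov–Metzler inequality with a fixed matrix. Theorem 1 adapts the min-switching argument of Geromel, Colaneri and Astolfi [14, 15].

The idea of randomizing the input to make deterministic reach-avoid synthesis convex is due, in discrete time, to Xue and coauthors [16, 17]. Xue has since obtained necessary and sufficient conditions in this way [18]. For stochastic plants with matched noise, Leong et al. use an exponential change of variables [19].

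Theorem 2 adds a transfer of SOS derivations from the bilinear program, with a degree multiplier that does not involve the dimension. We know of no earlier polynomial-time guarantee under this hypothesis. Replacing a maximum by a sum of high powers is also the basis of approximation schemes for the joint spectral radius [20, 21].

**Other Convex Formulations.** Density functions give convex synthesis with guarantees for almost every initial state [22]. Occupation measures give outer approximations of the controllable region, from which approximate controllers are extracted [23]. Theorem 3 covers every initial state and disturbance, at a degree computed in advance.

**Hardness of Synthesis.** Hardness results are known for bilinear matrix inequalities [24] and for output feedback stabilization [25]. They concern algorithms that have no demonstrator. Theorem 5 applies to algorithms that can query a correct controller.

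## 9 Discussion and Future Work

**Worst Case and Practice.** Theorems 4 and 5 concern worst-case time in growing dimension. They do not say that demonstrations are useless on a particular plant. Conversely, the degree in Theorem 3 is large, and a fixed margin is a real restriction, since the scaling in (V4) may make $\delta$ shrink with the dimension. We report no numerical experiments.

**Structured Demonstrators.** Suppose that the demonstrator is itself the polynomial feedback of a bilinear certificate, and that $Z$ contains a known ball. Interpolation then recovers the feedback, after which the search for $V$ is convex. Smoothness alone is not enough, by Theorem 5. It remains open which classes between these two admit efficient learning.

**Advice and Safety.** We do not know whether the advice in Theorem 4 can be removed. Our results also do not cover safety over an infinite horizon, because Theorem 1 relies on progress toward an exit.

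## 10 Conclusion

For reach-while-stay problems with short, fixed-degree bilinear certificates, a black-box demonstrator does not change the worst-case complexity of sound synthesis, up to the advice and parameter changes of Theorem 4. That complexity is governed by the margin. One SDP finds a correct controller in polynomial time when the margin, the derivative bound and the number of input vertices are fixed. Under the non-uniform exponential time hypothesis, the power of $1/\delta$ in its exponent cannot be lowered, with or without demonstrations.
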